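# On the Recoverability of Causal Relations under Nonlinear Aggregation: Mean, Variance, or Almost Everything

Claude

*Autonomous unpublished manuscript*

## Abstract

A bulk profile replaces the expression of each gene in a pool of cells by a summary. The mean is known to preserve the conditional independences of a linear causal model, and simulations indicate that the median does not. We determine all summaries that do, among measurable, permutation-invariant and possibly vector-valued maps, for every pool size. A single Gaussian fork already forces a dichotomy. A consistent summary is either one of seven functions of the sample mean and variance, or it retains all deviations of the cells from their mean, up to a finite symmetry group. We then solve the problem for linear Gaussian models on every directed acyclic graph. Nonlinear summaries such as the variance are consistent exactly when the moral graph of every ancestral set is a block graph. On all other graphs the mean is the only nonconstant choice, and every other summary fails at almost every parameter value. With arbitrary noise, exactly four summaries preserve the fork.

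## 1 Introduction

Gene regulation takes place inside cells, while expression is often reported per sample. Each gene is summarized over a pool of cells, by a sum in a bulk assay or by any statistic the analyst chooses when cell-resolved measurements are condensed. Constraint-based causal discovery on these summaries is justified only if they inherit the conditional independence (CI) relations of the cells.

Luo, Sun and Zhang [1] model this step by a fixed map $g$ applied to each gene across $m$ independent cells. They prove that the sum preserves CI in a linear fork. For the median, they report that the precision of the fork CI test falls from 0.960 to 0.256, although the mechanisms are linear. They leave open which structural equations suit a given nonlinear aggregation.

The reverse question appears not to have been asked: **when the mechanisms are linear, which aggregations preserve the causal structure?** Perhaps some other robust average works, or perhaps the median can be repaired by also reporting a few quantiles or moments.

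We show that neither is possible, but that the mean is not the only answer either. In Gaussian models the sample variance preserves every CI relation of every polytree. The pair (mean, variance) does too, but for $m\ge5$ adding the skewness destroys the property. The proof turns one CI statement into an algebra of symmetric polynomials. It then bounds the number of slopes in an associated configuration of $m$ points in the plane, and Ungar's theorem forces those points onto a line.

**Contributions.** We classify the aggregations that preserve one Gaussian fork, without regularity assumptions (Theorem 4.2). We decide consistency for every aggregation and every Gaussian causal graph (Theorem 4.5), and show that the nonconstant aggregations in the classification create no false independences (Corollary 4.6). Finally, we classify the aggregations that preserve linear forks with arbitrary noise (Theorem 4.7).

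## 2 Related Work

**Sums over cells or time.** Chu, Glymour, Scheines and Spirtes [2] pointed out that summing over cells can destroy CI, and gave sufficient conditions for its preservation. Binary networks are treated in [3]. Fan, Gong and Zhang [4] showed that partial linearity suffices under temporal aggregation, and [1] gives a covariance criterion for a general $g$. These works do not determine which maps satisfy such a criterion.

**Other summaries.** Valid aggregation maps for vector-valued variables are defined and assessed in [5]. Liu and Chen [6] recover discrete causal graphs from batched marginal tables by reconstructing the law of an individual. Our question concerns the CI relations of the summaries themselves.

**Markov functions and Laplacian algebras.** Burke and Rosenblatt [7] showed that, for a reversible finite chain, a function of the chain is Markov only if the associated space of functions is invariant. Our first step adapts this idea. That symmetry produces Markov functions is classical, as are tree factorizations of multivariate gamma laws [8]. The algebras we obtain are the Laplacian algebras of Mendes and Radeschi [9, 10], whose characterization of finite-group invariants we use. The geometry behind them goes back to Lytchak's theory of submetries [11], which may offer another route to part of our Proposition A.3. The cycle expansion in Appendix B is the standard high-temperature expansion of spin systems.

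Earlier work thus supplies examples and criteria. What we add is the complete list of consistent aggregations and its dependence on the graph.

## 3 Summaries of a Pool of Cells

Fix $m\ge2$. Cells carry no labels, so a summary must not depend on their order.

**Definition 3.1 (Aggregation).** An *aggregation* is a Borel map $g:\mathbb R^m\to\mathbb R^\ell$ that is invariant under the group $\mathfrak S_m$ of coordinate permutations. Two aggregations are *equivalent* if each is a Borel function of the other almost everywhere.

Equivalent aggregations give the same CI relations in every model with a density. Write $\mathbf 1=(1,\dots,1)$ and
$$\mu(x)=\frac1m\sum_i x_i,\qquad s^2(x)=\frac1m\sum_i(x_i-\mu(x))^2 .$$
The permutation-invariant subspaces of $\mathbb R^m$ are $0$, $\mathbb R\mathbf 1$, $\mathbf 1^\perp$ and $\mathbb R^m$. Let $P_U$ denote the orthogonal projection onto a subspace $U$.

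**Definition 3.2 (Orbit aggregation).** Let $U$ be one of these four subspaces. Let $W$ be a closed subgroup of $O(U)$ containing the permutations restricted to $U$. The *orbit aggregation* $(U,W)$ reports the $W$-orbit of $P_Ux$.

The orbit is encoded by the values of finitely many generators of the $W$-invariant polynomials. Two families will matter. The first consists of the *moment summaries*:

| Summary | $U$ | $W$ |
|---|---|---|
| constant | $0$ | trivial |
| $\mu$ | $\mathbb R\mathbf 1$ | trivial |
| $\mu^2$ | $\mathbb R\mathbf 1$ | $\{\pm1\}$ |
| $s^2$ | $\mathbf 1^\perp$ | $O(\mathbf 1^\perp)$ |
| $\mu^2+s^2$ | $\mathbb R^m$ | $O(m)$ |
| $(\mu,s^2)$ | $\mathbb R^m$ | $O(\mathbf 1^\perp)$ |
| $(\mu^2,s^2)$ | $\mathbb R^m$ | $O(\mathbb R\mathbf 1)\times O(\mathbf 1^\perp)$ |

The second consists of the *nearly lossless summaries*, for which $U\supseteq\mathbf 1^\perp$ and $W$ is finite. Each determines the residual vector $x-\mu(x)\mathbf 1$ up to finitely many possibilities. Examples are the sorted values, the sorted residuals and the sorted absolute values.

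## 4 Recoverability of Causal Relations

### 4.1 Problem formulation

Let $G$ be a directed acyclic graph (DAG) on $d$ genes. Each cell follows the centred linear Gaussian model
$$X_j=\sum_{i\to j}b_{ji}X_i+\varepsilon_j,\qquad \varepsilon_j\sim N(0,\omega_j)\text{ independent}.\tag{1}$$
The parameter $\vartheta=(b,\omega)$ ranges over all real edge weights and positive variances. Let $\mathbf X_j\in\mathbb R^m$ collect the values of gene $j$ in $m$ independent cells, and put $\bar X_j=g(\mathbf X_j)$.

**Definition 4.1 (Conditional-independence consistency).** The aggregation $g$ is *consistent at* $\vartheta$ if $\bar X_I\perp\!\!\!\perp\bar X_J\mid\bar X_S$ whenever $S$ d-separates $I$ from $J$ in $G$.

### 4.2 Consistency for a single fork

Let $Y,\varepsilon_X,\varepsilon_Z$ be independent standard normal variables, and let
$$X=\alpha Y+\sqrt{1-\alpha^2}\,\varepsilon_X,\qquad Z=\beta Y+\sqrt{1-\beta^2}\,\varepsilon_Z.\tag{2}$$
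The same law also arises from a chain $X\to Y\to Z$.

**Theorem 4.2 (Classification of aggregations).** Fix one pair $\alpha,\beta\in(-1,1)$ with $\alpha\beta>0$. For an aggregation $g$, the following are equivalent.

1. $\bar X\perp\!\!\!\perp\bar Z\mid\bar Y$ in model (2).
2. $g$ is equivalent to a moment summary or to a nearly lossless summary.
3. $g$ is equivalent to an orbit aggregation.

The idea is as follows. The CI statement forces the polynomials computable from $g$ to determine $g$ and to be closed under the Laplacian. Let $p$ be such a polynomial, and plot one point $(x_i,\partial_ip(x))$ for each cell. Apart from easy cases and the nearly lossless ones, every slope between two of these points is an eigenvalue of one matrix of size at most $m-2$. But $m$ noncollinear points determine at least $m-1$ slopes. So the points are collinear, which means that $p$ depends only on $\mu$ and $s^2$. The full proof is in Appendix A.

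**Corollary 4.3.** Suppose that $\ell\le m-2$ and that $g$ is continuously differentiable on some nonempty open set. Then statement 1 holds if and only if $g$ is equivalent to one of the seven moment summaries.

### 4.3 Consistency for a network

A set of genes is *ancestral* if it contains the parents of its members. Its *moral graph* joins two members if they are adjacent or have a common child in the set. A *block graph* is an undirected graph in which every maximal 2-connected subgraph is complete. A chain $x\to y\to z$ or fork $x\leftarrow y\to z$ is *induced* if $x$ and $z$ are nonadjacent.

**Definition 4.4.** A DAG is of *class I* if it has no induced chain or fork. It is of *class II* if it has one and the moral graph of every ancestral set is a block graph. Otherwise it is of *class III*.

Every polytree is of class I or II. The diamond and the bi-fan, in which two regulators share two targets, are of class III.

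**Theorem 4.5 (Classification over networks).** For every DAG $G$ and aggregation $g$, either $g$ is consistent at every $\vartheta$, or it is inconsistent at Lebesgue-almost every $\vartheta$. The first alternative holds:

- in class I, for every $g$;
- in class II, exactly for the aggregations of Theorem 4.2;
- in class III, exactly when $g$ is equivalent to a constant or to the mean.

An orbit aggregation forgets one group element per gene. At a cut vertex of the moral graph this element can be absorbed by symmetry. Around a cycle it cannot, and it couples all genes on that cycle. The proof is in Appendix B.

**Corollary 4.6 (No false independences).** Let $g$ be a nonconstant orbit aggregation. In every model (1), $\bar X_i\perp\!\!\!\perp\bar X_j\mid\bar X_S$ implies $X_i\perp\!\!\!\perp X_j\mid X_S$. Hence, if the cell-level law is faithful to a DAG of class I or II, the aggregated law is Markov and faithful to the same DAG.

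### 4.4 Consistency under arbitrary noise

The linear fork of [1] does not require Gaussian noise. In that generality the list is shorter.

**Theorem 4.7.** Consider all forks $X=\alpha Y+\varepsilon_X$, $Z=\beta Y+\varepsilon_Z$ in which $Y,\varepsilon_X,\varepsilon_Z$ are independent and have densities. An aggregation satisfies $\bar X\perp\!\!\!\perp\bar Z\mid\bar Y$ in all of them if and only if it is equivalent to a constant, the mean, the sorted residuals or the sorted values.

Skewed noise forces every power sum of $P_Ux$ to be computable from $g$. The proof is in Appendix C.

## 5 From the Classification to Common Summaries

**Robust summaries.** Let $m\ge3$ and $g(x)=\sum_ic_ix_{(i)}$, where $x_{(1)}\le\dots\le x_{(m)}$ and the weights are not all equal. This covers the median, the maximum, trimmed means and the range. If $g$ were a function of $(\mu,s^2)$, its gradient $c$ would lie in $\operatorname{span}(\mathbf 1,x)$ for every strictly increasing $x$, which is impossible. By Corollary 4.3, $g$ fails in model (2) whenever $\alpha\beta>0$. The median commutes with changes of location, scale and sign, so it fails in every Gaussian fork with nonzero edge weights.

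**Moments.** The first $\ell$ sample moments preserve the Gaussian fork for $\ell=1,2$ and fail for $3\le\ell\le m-2$. By Corollary 4.6, the per-gene variances alone identify the Markov equivalence class of a faithful Gaussian polytree. Intercepts do not affect these statements, because shifting a gene transforms these summaries bijectively.

**Full histograms.** Reporting all sorted values of each gene is not enough in class III. In the bi-fan, the polynomial (8) below is a nonzero multiple of the product of the four edge weights. The histograms therefore violate the cell-level CI whenever all four weights are nonzero, while the means preserve it.

## 6 Conclusion

For linear Gaussian mechanisms, no consistent summary lies between the first two moments and the nearly complete data. The variance is a nonlinear alternative to the mean on an explicit class of networks that includes polytrees. On every other network, the linear aggregation assumed in [1] is necessary as well as sufficient, up to equivalence. Limitations are discussed in Appendix D.

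## References

[1] G. Luo, B. Sun, K. Zhang. On the recoverability of causal relations from bulk gene expression data. arXiv:2606.00568, 2026.

[2] T. Chu, C. Glymour, R. Scheines, P. Spirtes. A statistical problem for inference to regulatory structure from associations of gene expression measurements with microarrays. *Bioinformatics* 19, 2003.

[3] D. Danks, C. Glymour. Linearity properties of Bayes nets with binary variables. *UAI*, 2001.

[4] S. Fan, M. Gong, K. Zhang. On the recoverability of causal relations from temporally aggregated i.i.d. data. *ICML*, 2024.

[5] U. Ninad, J. Wahl, A. Gerhardus, J. Runge. Causal discovery on vector-valued variables and consistency-guided aggregation. arXiv:2505.10476, 2025.

[6] W. Liu, F. Chen. Causal discovery from batched marginal tables. arXiv:2612.47709.

[7] C. J. Burke, M. Rosenblatt. A Markovian function of a Markov chain. *Ann. Math. Statist.* 29, 1958.

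[8] T. Royen. On some multivariate gamma-distributions connected with spanning trees. *Ann. Inst. Statist. Math.* 46, 1994.

[9] R. Mendes, M. Radeschi. Laplacian algebras, manifold submetries, and the inverse invariant theory problem. *Geom. Funct. Anal.* 30, 2020. arXiv:1908.05796.

[10] R. Mendes, M. Radeschi. Maximality of Laplacian algebras, with applications to invariant theory. *Ann. Mat. Pura Appl.*, 2023. arXiv:2012.07914.

[11] A. Lytchak. *Allgemeine Theorie der Submetrien und verwandte mathematische Probleme.* Bonner Mathematische Schriften, 2002.

[12] B. O'Neill. Submersions and geodesics. *Duke Math. J.* 34, 1967.

[13] P. Ungar. $2N$ noncollinear points determine at least $2N$ directions. *J. Combin. Theory Ser. A* 33, 1982.

[14] S. Lauritzen. *Graphical Models.* Oxford University Press, 1996.

## Appendix A. Proofs for a Single Fork

We use three published results.

- **(F1)** [12] In a Riemannian submersion, a geodesic that is orthogonal to the fibre at one point is orthogonal to the fibres throughout.
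- **(F2)** [13] Any $m$ distinct noncollinear points of the plane determine at least $m-1$ directions.
- **(F3)** [9, Theorem B], with its maximality hypothesis removed by [10]. Let $\mathcal A$ be an algebra of polynomials on a Euclidean space $U$ that contains $|x|^2$ and is closed under the Laplacian. If its fraction field has transcendence degree $\dim U$, then $\mathcal A$ is the algebra of all invariant polynomials of a finite subgroup of $O(U)$.

### A.1 From conditional independence to polynomials

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^m$. Let $\mathcal V\subseteq L^2(\gamma)$ be the closed subspace of functions of $g$. Let $\Pi$ be the orthogonal projection onto $\mathcal V$, which is conditional expectation given $g$. The polynomials in $\mathcal V$ form an algebra $\mathcal A$ of symmetric polynomials. Write $\Gamma(p,q)=\nabla p\cdot\nabla q$.

**Lemma A.1.** Assume statement 1 of Theorem 4.2. Then $\mathcal A$ is dense in $\mathcal V$ and is closed under $\Gamma$, under the Laplacian $\Delta$, and under taking homogeneous components. Moreover, there is a permutation-invariant subspace $U$ such that $|P_Ux|^2\in\mathcal A$ and every element of $\mathcal A$ depends only on $P_Ux$.

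*Proof.* Let $\mathcal H_n$ be the space of Hermite polynomials of degree $n$, and let $R_n$ be the projection onto it. By Mehler's formula, $\mathbb E[f(\mathbf X)\mid\mathbf Y]=T_\alpha f(\mathbf Y)$, where $T_\alpha=\sum_n\alpha^nR_n$. This operator is trace class, because $\dim\mathcal H_n$ grows polynomially.

For $f,h\in\mathcal V$, compute $\mathbb E[f(\mathbf X)h(\mathbf Z)]$ by conditioning on $\mathbf Y$, and again by conditioning on $\bar Y$. This gives $\langle T_\alpha f,T_\beta h\rangle=\langle\Pi T_\alpha f,\Pi T_\beta h\rangle$, that is,
$$\Pi T_\alpha T_\beta\Pi=\Pi T_\alpha\Pi T_\beta\Pi .$$
Put $c_{nr}=\|R_n\Pi R_r\|_{\rm HS}^2=c_{rn}$. Then $\operatorname{tr}(\Pi R_n)=\sum_rc_{nr}\le\dim\mathcal H_n$ and $\operatorname{tr}(\Pi R_n\Pi R_r)=c_{nr}$. Taking traces and symmetrizing the absolutely convergent sum gives
$$\sum_{n,r}c_{nr}(\alpha^n-\alpha^r)(\beta^n-\beta^r)=0 .$$
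Since $\alpha\beta>0$, the powers of $\alpha$ are strictly ordered in the same way as those of $\beta$. Hence $c_{nr}=0$ for $n\ne r$, and $\Pi$ commutes with every $R_n$.

It follows that $\mathcal A=\bigoplus_n(\mathcal V\cap\mathcal H_n)$ is dense in $\mathcal V$. On polynomials, $\Pi$ commutes with $L=\Delta-x\cdot\nabla$, which equals $-n$ on $\mathcal H_n$. It also commutes with multiplication by any $p\in\mathcal A$. Since $2\Gamma(p,f)=L(pf)-pLf-fLp$, we obtain
$$\Pi\,\Gamma(p,f)=\Gamma(p,\Pi f)\qquad(p\in\mathcal A,\ f\text{ a polynomial}).\tag{3}$$
In particular, $\mathcal A$ is closed under $\Gamma$.

Take $f=|x|^2-m\in\mathcal H_2$, so that $\Pi f=x^\top Qx-\operatorname{tr}Q$ for a symmetric matrix $Q$. For $p\in\mathcal A\cap\mathcal H_n$ we have $x\cdot\nabla p=np+\Delta p$, and (3) becomes $Qx\cdot\nabla p=np+\Pi\Delta p$. The last term has degree at most $n-2$. The degree-$n$ part $p^\circ$ of $p$ therefore satisfies
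$$Qx\cdot\nabla p^\circ=np^\circ .\tag{4}$$
Applying (4) to $p=\Pi f$ gives $Q^2=Q$. Thus $Q=P_U$ for a subspace $U$, which is permutation invariant because $\Pi f$ is symmetric.

In coordinates adapted to $U$, equation (4) says that every monomial of $p^\circ$ has degree $n$ in the $U$-variables. So for $u\perp U$, the polynomial $\partial_up\in\mathcal H_{n-1}$ has zero leading part and vanishes. Hence $p$ depends only on $P_Ux$.

Finally, for all $p\in\mathcal A$ we have $x\cdot\nabla p=\frac12\Gamma(p,|P_Ux|^2)\in\mathcal A$. This gives closure under homogeneous components and under $\Delta=L+x\cdot\nabla$. ∎

By density, $g$ is equivalent to any finite list of generators of $\mathcal A$. It remains to find $\mathcal A$.

### A.2 A dichotomy for the gradients

Let $\mathcal A$ and $U$ be as in Lemma A.1. Put
$$H_x=\{\nabla p(x):p\in\mathcal A\},\qquad k=\max_x\dim H_x .$$
Then $P_Ux\in H_x\subseteq U$. Call $x$ *regular* if $\dim H_x=k$. The nonregular points form a proper, permutation-invariant algebraic set.

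Let $\mathcal C$ be the set of pairs $(x,v)$ such that
$$v\wedge\nabla p_1(x+tv)\wedge\dots\wedge\nabla p_k(x+tv)=0\quad\text{for all }t\in\mathbb R,\ p_1,\dots,p_k\in\mathcal A .\tag{5}$$
This set is closed and stable under rescaling $v$. If $(x,v)\in\mathcal C$, then $v\in H_y$ at every regular point $y\in x+\mathbb Rv$.

**Lemma A.2.** $(x,\nabla p(x))\in\mathcal C$ for all $x\in\mathbb R^m$ and $p\in\mathcal A$.

*Proof.* We may assume that $k\ge1$ and, by closedness, that $x$ is regular. Choose $\rho=(\rho_1,\dots,\rho_k)$ in $\mathcal A$ with independent gradients at $x$. These gradients span $H_y$ for $y$ near $x$. So on a small coordinate box around $x$, every element of $\mathcal A$ is a smooth function of $\rho$.

In particular, the Gram matrix $(\Gamma(\rho_a,\rho_b))_{a,b}$ equals $\Lambda(\rho)$ for a smooth $\Lambda$. Thus $\rho$ is locally a Riemannian submersion onto an open subset of $\mathbb R^k$ with metric $\Lambda^{-1}$. For $v=\nabla p(x)$, (F1) gives $v\in H_{x+tv}$ for small $t$. The left side of (5) is a polynomial in $t$ that vanishes for small $t$, so it vanishes identically. ∎

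**Proposition A.3.** At least one of the following holds.

- **(a)** $H_x\subseteq\operatorname{span}(\mathbf 1,x)$ for a dense set of $x$.
- **(b)** $H_x\supseteq\mathbf 1^\perp$ for every regular $x$.

*Proof.* Call the hyperplanes $\{x_i=x_j\}$ *mirrors*. By symmetry, either no mirror contains a regular point or every mirror does.

*Case 1: no mirror contains a regular point.* Choose $\rho$ as above at some regular point. The nonzero polynomial $D=\det(\Gamma(\rho_a,\rho_b))\in\mathcal A$ vanishes on every mirror. Fix $\delta=e_i-e_j$ and write $D=(\delta\cdot x)^rq$, where $r\ge1$ and $q$ does not vanish identically on $\delta^\perp$. For $y\in\delta^\perp$ with $q(y)\ne0$,
$$\frac{\nabla D(y+t\delta)}{r(2t)^{r-1}q(y)}\longrightarrow\delta\qquad(t\to0).$$
Lemma A.2 and closedness give $(y,\delta)\in\mathcal C$, first for these $y$ and then for all $y\in\delta^\perp$. The lines $y+\mathbb R\delta$ cover $\mathbb R^m$, so $\delta\in H_x$ at every regular $x$. The vectors $e_i-e_j$ span $\mathbf 1^\perp$, which proves (b).

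*Case 2: every mirror contains a regular point.* Regular points are then dense in every mirror. If $k=0$, (a) is trivial. If $k=1$, then $H_x=\mathbb RP_Ux\subseteq\operatorname{span}(\mathbf 1,x)$ whenever $P_Ux\ne0$. Assume therefore that $k\ge2$, so that $U\supseteq\mathbf 1^\perp$.

Fix a regular $x$ with distinct coordinates, and let $v=\nabla p(x)$ with $p\in\mathcal A$. We must show that $v\in\operatorname{span}(\mathbf 1,x)$. Consider the slopes
$$\lambda_{ij}=\frac{v_i-v_j}{x_i-x_j}.$$
Adding $\frac c2|P_Ux|^2$ to $p$ adds $c$ to every slope and changes $v$ by an element of $\operatorname{span}(\mathbf 1,x)$. So we may assume that no slope is zero.

We claim that each slope $\lambda=\lambda_{ij}$ is an eigenvalue of the Hessian $\nabla^2p(x)$. Suppose not. Then
$$\Phi(z)=z-\lambda^{-1}\nabla p(z)$$
is a local diffeomorphism at $x$. With $\delta=e_i-e_j$, we have $\delta\cdot\Phi(x)=0$ and $\delta\cdot v\ne0$. Hence there is a $z$ near $x$ such that $y=\Phi(z)$ is a regular point of the mirror $\delta^\perp$ and $\delta\cdot\nabla p(z)\ne0$. By Lemma A.2, $\nabla p(z)\in H_y$. But on the mirror $\delta^\perp$, the gradient of every symmetric polynomial is orthogonal to $\delta$. This contradiction proves the claim.

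Now choose $\rho_1,\dots,\rho_k\in\mathcal A$ with independent gradients at $x$, and apply the claim to
$$p_\tau=p+\frac\tau2\sum_{a=1}^k(\rho_a-\rho_a(x))^2\in\mathcal A .$$
Its gradient at $x$ is still $v$. Its Hessian at $x$ is $\nabla^2p(x)+\tau N$, where $N=\sum_a\nabla\rho_a(x)\nabla\rho_a(x)^\top$ is positive definite on $H_x$ and zero on $H_x^\perp$. Thus, for every slope $\lambda$,
$$\det\big(\nabla^2p(x)+\tau N-\lambda\,\mathrm{Id}\big)=0\quad\text{for all }\tau .$$
The coefficient of $\tau^k$ is $\det(N|_{H_x})\det(B-\lambda\,\mathrm{Id})$, where $B$ is the compression of $\nabla^2p(x)$ to $H_x^\perp$. Every slope is therefore an eigenvalue of the single matrix $B$, whose size is $m-k\le m-2$.

By (F2), the $m$ distinct points $(x_i,v_i)$ are collinear. Their first coordinates are distinct, so $v\in\operatorname{span}(\mathbf 1,x)$. This proves (a). ∎

### A.3 Proof of Theorem 4.2

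The implication 2 ⇒ 3 holds by definition. The implication 3 ⇒ 1 is a special case of Lemma B.2, whose proof does not use this theorem. We prove 1 ⇒ 2 from Proposition A.3.

*Suppose (b) holds.* Then $U\supseteq\mathbf 1^\perp$. Since $P_Ux\in H_x\subseteq U$, we have $H_x=U$ for generic $x$. So $\mathcal A$ contains $\dim U$ algebraically independent polynomials. By (F3), it is the invariant algebra of a finite group $W\subseteq O(U)$.

A permutation $\pi$ fixes $\mathcal A$ pointwise, so $\pi x\in Wx$ for every $x\in U$. As $U$ is not a finite union of proper subspaces, $\pi|_U\in W$. Hence $g$ is equivalent to a nearly lossless summary.

*Suppose (a) holds.* Every $p\in\mathcal A$ is annihilated by the infinitesimal rotations of $\mathbf 1^\perp$ and is fixed by a transposition. It is therefore invariant under $O(\mathbf 1^\perp)$, and so $\mathcal A\subseteq\mathbb R[\mu,s^2]$. We go through the four subspaces, recalling that any polynomial which is almost everywhere a function of $g$ lies in $\mathcal A$.

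If $U=0$, then $\mathcal A=\mathbb R$. If $U=\mathbf 1^\perp$, then $\mathcal A=\mathbb R[s^2]$.

If $U=\mathbb R\mathbf 1$, then $\mathbb R[\mu^2]\subseteq\mathcal A\subseteq\mathbb R[\mu]$. When the first inclusion is strict, $\mathcal A$ contains $\mu\,h(\mu^2)$ for some nonzero polynomial $h$. Dividing by $h(\mu^2)$ shows that $\mu\in\mathcal A$.

Let $U=\mathbb R^m$. If all elements of $\mathcal A$ are constant on the unit sphere, then $\mathcal A=\mathbb R[\mu^2+s^2]$. Otherwise $k\ge2$. For $m=2$ this puts us in case (b), so let $m\ge3$.

Let $\mathcal B$ be the algebra of restrictions of $\mathcal A$ to the unit sphere. Since $\mathcal A$ is graded and contains $|x|^2$, each element of $\mathcal B$, evaluated at $x/|x|$, is a function of $g$. It has the form $F(\varphi)$, where $\varphi$ is the angle between $x$ and $\mathbf 1$ and $F$ is a polynomial in $\cos\varphi$.

For $p$ homogeneous of degree $n$, the spherical Laplacian is $\Delta_Sp=\Delta p-n(n+m-2)p$. So $\mathcal B$ is closed under
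$$\Delta_SF=F''+(m-2)F'\cot\varphi .$$
By the product rule, it is also closed under $(F,\tilde F)\mapsto F'\tilde F'$. Take a nonconstant $F\in\mathcal B$. Then $\mathcal B$ contains
$$F_1=(F')^2\quad\text{and}\quad F_2=F_1\Delta_SF-\tfrac12F'F_1'=(m-2)(F')^3\cot\varphi .$$
Consequently
$$\frac{\mu^2}{s^2}=\cot^2\varphi=\frac{F_2^2}{(m-2)^2F_1^3}$$
is almost everywhere a function of $g$. So is $\mu^2+s^2$, and hence $\mathbb R[\mu^2,s^2]\subseteq\mathcal A$. If this inclusion is strict, division as before gives $\mathcal A=\mathbb R[\mu,s^2]$.

In each of these cases $g$ is equivalent to a moment summary. ∎

### A.4 Proof of Corollary 4.3

It suffices to rule out the nearly lossless summaries. If $g$ were equivalent to one, there would be a set $E$ of full measure whose intersection with each level set of $g$ lies in finitely many lines.

Within the given open set, take a point where the rank $r\le m-2$ of the derivative of $g$ is maximal. The rank theorem gives $C^1$ coordinates near it in which $g$ depends only on the first $r$ coordinates. By Fubini's theorem, some level set contains a submanifold of dimension $m-r\ge2$ almost all of whose points lie in $E$. Finitely many lines cannot cover almost all of such a submanifold. ∎

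## Appendix B. Proofs for Networks

We use two standard facts [14, Chapter 3]. First, $S$ d-separates $I$ from $J$ exactly when it separates them in the moral graph of the smallest ancestral set containing $I\cup J\cup S$. Second, a density that factorizes over the cliques of a graph satisfies every CI relation given by separation in that graph.

### B.1 A zero–one law

**Lemma B.1.** If a relation $\bar X_I\perp\!\!\!\perp\bar X_J\mid\bar X_S$ holds on a set of parameters of positive measure, then it holds for all parameters.

*Proof.* Let $\nu$ be the law of $g$ under $\gamma$, and let $\gamma_y$ be the conditional law of $x\sim\gamma$ given $g(x)=y$. For a set $A$ of genes, let $K$ be the precision matrix of $X_A$. Then $\bar X_A$ has density
$$f_A(y;\vartheta)=(\det K)^{m/2}\int\exp\Big(-\tfrac12\sum_{i,j\in A}(K-\mathrm{Id})_{ij}\,x_i\cdot x_j\Big)\prod_{j\in A}\gamma_{y_j}(dx_j)$$
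with respect to $\nu^{\otimes A}$, where each $x_j\in\mathbb R^m$.

For almost every $y$, the integral is finite at all the matrices $K=\mathrm{Id}/n$, $n\ge1$. By domination, it is then finite and real analytic on the whole positive definite cone. So $f_A(y;\cdot)$ is analytic in $\vartheta$.

The CI relation holds at $\vartheta$ exactly when $f_{I\cup J\cup S}f_S-f_{I\cup S}f_{J\cup S}=0$ for almost every $y$. Under the hypothesis, Fubini's theorem shows that for almost every $y$ this analytic function of $\vartheta$ vanishes on a set of positive measure. The parameter space is connected, so it vanishes identically. ∎

### B.2 The law of orbit aggregates

Let $g$ be the orbit aggregation $(U,W)$ with $U\ne0$, and let $K$ be the precision matrix of $X_A$. Draw independent Haar-distributed elements $w_j\in W$ and put $V_j=w_jP_U\mathbf X_j$.

Each $V_j$ determines $\bar X_j$. Given all the aggregates, the $V_j$ are independent and uniform on their own orbits. Hence $(V_j)$ and $(\bar X_j)$ satisfy the same CI relations. The density of $V_A$ on $U^A$ is proportional to $\mathcal Z(v)\prod_je^{-K_{jj}|v_j|^2/2}$, where
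$$\mathcal Z(v)=\int_{W^A}\exp\Big(-\sum_{i<j}K_{ij}\,(w_iv_i)\cdot(w_jv_j)\Big)\,dw .\tag{6}$$
This function is positive and analytic.

If $A$ is ancestral, then for $i\ne j$,
$$K_{ij}=\sum_{c\in A}\frac{b_{ci}b_{cj}}{\omega_c}-\frac{b_{ij}}{\omega_i}-\frac{b_{ji}}{\omega_j},\tag{7}$$
where absent edges have weight zero. In particular, $K_{ij}=0$ unless $i$ and $j$ are joined in the moral graph of $A$.

**Lemma B.2.** If the moral graph of every ancestral set is a block graph, then every orbit aggregation is consistent at every parameter.

*Proof.* The constant aggregation is trivially consistent, so let $U\ne0$. Let $A$ be ancestral. Suppose that $A=A_1\cup A_2$, that $A_1\cap A_2=\{y\}$, and that each moral edge lies inside $A_1$ or inside $A_2$. The integrand of (6) then splits into two factors.

Integrate the first factor over the $w_j$ with $j\in A_1\setminus\{y\}$. The substitution $w_j\mapsto w_yw_j$ shows that the result does not depend on $w_y$. Thus $\mathcal Z$ is the product of the corresponding integrals for $A_1$ and $A_2$.

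It also factorizes over connected components, so by induction it factorizes over blocks. The blocks are cliques, and the two standard facts give the claim. ∎

**Lemma B.3.** Suppose that the moral graph of some ancestral set $A$ is not a block graph. Then no orbit aggregation with nontrivial $W$ is consistent at a parameter whose edge weights are all negative.

*Proof.* Some 2-connected subgraph of the moral graph contains two genes $i,j$ that are not joined in the moral graph. They lie on a common cycle, whose vertex set we call $C$. They are also d-separated by $A\setminus\{i,j\}$. Consistency would therefore make $\log\mathcal Z$ the sum of a function free of $v_i$ and a function free of $v_j$.

Let $U_1\ne0$ be the orthogonal complement in $U$ of the vectors fixed by $W$. Set $v_c=t_c\xi_c$ with $\xi_c\in U_1$ for $c\in C$, and set $v_c=0$ for $c\notin C$. Under Haar measure the vectors $w_c\xi_c$ are independent and have mean zero. Let $M_c=\int(w\xi_c)(w\xi_c)^\top dw$.

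Expand (6) as a power series in $t$, modulo the ideal generated by the $t_c^3$. The terms are indexed by loopless multigraphs on $C$ with all degrees at most two. A term with a vertex of degree one integrates to zero. What remains are vertex-disjoint unions of cycles, where a double edge counts as a cycle, and their weights multiply. Therefore
$$\mathcal Z\equiv\prod_\sigma\Big(1+z_\sigma\prod_{c\in\sigma}t_c^2\Big),\qquad\log\mathcal Z\equiv\sum_\sigma z_\sigma\prod_{c\in\sigma}t_c^2 ,$$
where $\sigma$ ranges over cycles. For $\sigma=(c_1,\dots,c_n)$ with $n\ge3$,
$$z_\sigma=(-1)^nK_{c_1c_2}\cdots K_{c_nc_1}\operatorname{tr}(M_{c_1}\cdots M_{c_n}).$$

The monomial $\prod_{c\in C}t_c^2$ involves both $t_i$ and $t_j$, so its coefficient in $\log\mathcal Z$ must vanish for all $\xi$. Average this coefficient over independent standard Gaussian vectors $\xi_c$ in $U_1$. Since $\mathbb EM_c=P_{U_1}$, each trace averages to $\dim U_1>0$. Consistency thus requires
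$$\sum_{\sigma\text{ with vertex set }C}\ \ \prod_{\{c,c'\}\text{ an edge of }\sigma}K_{cc'}=0 .\tag{8}$$
If all edge weights are negative, (7) shows that $K_{cc'}>0$ on moral edges and $K_{cc'}=0$ on all other pairs. At least one cycle of moral edges has vertex set $C$, so the left side of (8) is positive. ∎

### B.3 Proof of Theorem 4.5

Lemma B.1 gives the alternative between every parameter and almost no parameter. It remains to decide when $g$ is consistent at every parameter.

*Class I.* Take a connected component of an ancestral subgraph, and a sink $z$ of that component. Suppose that a gene $x$ of the component, outside $\{z\}\cup\mathrm{pa}(z)$, is adjacent to a parent $y$ of $z$. Then $x,y,z$ form an induced chain or fork, which is excluded. Hence the component equals $\{z\}\cup\mathrm{pa}(z)$, and it is complete in the moral graph.

Different components are independent. If $S$ separates $I$ from $J$, then no component meets both $I$ and $J$. The required CI relation therefore holds for every $g$. This argument also shows that class I graphs have only block graphs as ancestral moral graphs.

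*Necessity in classes II and III.* Take an induced chain or fork on $x,y,z$. Set all other edge weights to zero, and choose the remaining parameters so that the triple has law (2) with $\alpha=\beta=\frac12$.

The nonadjacent genes $x$ and $z$ are d-separated by some set, which must contain $y$. All other genes are independent of the triple, so consistency gives $\bar X\perp\!\!\!\perp\bar Z\mid\bar Y$. By Theorem 4.2, $g$ is equivalent to an orbit aggregation $(U,W)$.

In class III, Lemma B.3 also forces $W$ to be trivial. Since $W$ contains the permutations, $U\subseteq\mathbb R\mathbf 1$. So $g$ is equivalent to a constant or to the mean.

*Sufficiency.* Class II is covered by Lemma B.2. On any DAG, the means follow model (1) with variances $\omega_j/m$, and constants are trivially consistent. ∎

### B.4 Proof of Corollary 4.6

Apply (6) with $A=S\cup\{i,j\}$ and set $v_S=0$. The CI relation gives
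$$\mathcal Z(v_i,v_j,0)\,\mathcal Z(0,0,0)=\mathcal Z(v_i,0,0)\,\mathcal Z(0,v_j,0),$$
and the last three factors equal one. Take $v_i=t\xi$ and $v_j=\xi$ with $0\ne\xi\in U$. Differentiating twice at $t=0$ yields
$$K_{ij}^2\int_W(w\xi\cdot\xi)^2\,dw=0 .$$
The integrand is continuous and positive at the identity, so $K_{ij}=0$. This is the relation $X_i\perp\!\!\!\perp X_j\mid X_S$. The last assertion of the corollary now follows from Theorem 4.5. ∎

## Appendix C. Proof for Arbitrary Noise

The four summaries in Theorem 4.7 are equivalent to the sorted entries of $P_Ux$, for the four choices of $U$.

*Sufficiency.* The projection $P_U$ commutes with permutations, and the noise vector of $Z$ is exchangeable. So the conditional law of $\bar Z$ given $(\mathbf X,\mathbf Y)$ depends only on the sorted entries of $P_U\mathbf Y$, that is, on $\bar Y$.

*Necessity.* Gaussian forks are included, so Lemma A.1 supplies $\mathcal A$ and $U$. Now let $Y$ be standard normal, let $\alpha=\beta=1$, and give both noises the gamma law with shape $\kappa>0$ and rate one.

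For $p\in\mathcal A$, put $p_\kappa(y)=\mathbb E\,p(y+\boldsymbol\varepsilon)$. Conditioning $\mathbb E[p(\mathbf X)p(\mathbf Z)]$ on $\mathbf Y$ and on $\bar Y$ gives $\|p_\kappa\|^2=\|\Pi p_\kappa\|^2$. Hence $p_\kappa\in\mathcal A$.

With $D_n=\sum_i\partial_i^n$, the gamma moment generating function gives
$$p_\kappa=\prod_{i=1}^m(1-\partial_i)^{-\kappa}p=\exp\Big(\kappa\sum_{n\ge1}\frac{D_n}n\Big)p .$$
This is a polynomial in $\kappa$, so its linear coefficient $\sum_nD_np/n$ lies in $\mathcal A$. For homogeneous $p$ the terms have different degrees, so each $D_np$ lies in $\mathcal A$.

Write $z=P_Ux$ and $c=|P_Ue_i|^2$, which does not depend on $i$. Take $p=|z|^{2n}\in\mathcal A$. Then $\partial_i^np/n!$ is the coefficient of $t^n$ in $(|z|^2+2tz_i+ct^2)^n$. Summing over $i$ gives, for some constants $a_{nj}$,
$$\frac{D_np}{n!}=2^n\sum_iz_i^n+\sum_{1\le j\le n/2}a_{nj}\,|z|^{2j}\sum_iz_i^{\,n-2j}.$$
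By induction on $n$, every power sum of $z$ lies in $\mathcal A$. Conversely, every element of $\mathcal A$ is a symmetric polynomial in $z$. Thus $g$ is equivalent to the sorted entries of $z$. ∎

## Appendix D. Limitations and Discussion

### D.1 Discussion

Consistency is not monotone in the information that a summary retains. A richer summary of a regulator blocks more dependence, but the same richer summary of its targets exposes more. In a Gaussian fork the two effects balance only for orbit aggregations. The variance is not produced by an ordinary bulk assay, so the positive results for it concern sample-level summaries of cell-resolved measurements.

### D.2 Limitations

The results concern exact CI relations at a fixed pool size, with the same aggregation applied to every gene. They do not measure the size of a violation, which may be small in large pools. Theorem 4.2 treats a single fork with unit variances and $\alpha\beta>0$. For other Gaussian forks, Theorem 4.5 gives the same classification only outside a null set of parameters, which may depend on $g$. The non-Gaussian classification is proved only for the fork, and nonlinear mechanisms are not treated.
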